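# The Two Laws of Bayesian In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is widely explained as Bayesian inference over pretraining tasks. Lin and Lee (2024) gave each task its own input distribution and showed that the Bayes-optimal predictor can then get worse as examples are added. We determine the full range of behavior that such models allow. On prompts with distinct inputs, a probabilistic classifier is Bayes-optimal for a single prior at all context lengths if and only if it obeys two laws. It ignores the order of the examples, and it is *reciprocal*: the label of one input influences the prediction at a second exactly as much as the reverse. Under squared loss, if pretraining labels may have a wider range than the tested ones, order invariance alone suffices. The test task need not be rare under the prior. A classifier that obeys both laws and has probabilities bounded below can be imitated to accuracy $\varepsilon$ at any $J$ context lengths, however large, while a noisy test task keeps prior weight $e^{-O(J/\varepsilon)}$. We find the worst-case exponent up to a constant factor for every accuracy and every set of lengths.

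## 1 Introduction

A common account of ICL is that a pretrained model treats its prompt as data from an unknown task and applies Bayes' rule (Xie et al., 2022). Lin and Lee (2024) studied this account when **each task has its own input distribution**. Inputs then carry evidence about the task, although the model is trained only to predict labels. For Gaussian mixtures of linear tasks, they showed that the predictor first retrieves a pretrained task and later learns the task in the prompt. This explains *early ascent*, where the risk rises before it falls. It also predicts *bounded efficacy*, where examples with biased labels help at first and hurt later.

The account thus accommodates quite different risk curves. For a real model the prior is unknown, and it can be chosen after the curve has been seen. To judge such an explanation, we need to know what it excludes. We therefore ask: *Which predictors are Bayes-optimal for some pretraining prior? How much freedom remains if the test task must be a substantial part of that prior?*

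**A Complete Characterization.** We use the general model of Lin and Lee, in which a task is any joint distribution of inputs and labels. For classification on prompts with distinct inputs, being Bayesian is equivalent to order invariance and reciprocity (Theorem 4.1). An instance of reciprocity is an identity among four predictions. Neither law relates different context lengths or different sets of inputs. For squared loss, reciprocity also disappears once pretraining may use labels outside the tested range (Theorem 4.4). A third characterization covers repeated inputs and prescribed families of label rules, including noisy linear tasks with Gaussian inputs (Theorem 4.5).

**The Price of a Behavior.** One might suspect that this freedom exists only on prompts that almost never occur in pretraining. Theorem 5.1 shows otherwise. Prescribing the predictor at one context length costs only a constant factor in the prior weight of the test task. The constant depends on the accuracy but not on the length. A matching lower bound identifies the worst-case price in every regime.

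**Consequences for Theories of ICL.**

- **Risk curves have no characteristic shape.** For a task of weight $\pi$, arbitrary skills can be retrieved at $\Theta(\log(1/\pi))$ context lengths, placed anywhere. Early ascent and bounded efficacy are two of these patterns.
- **Gradient descent is a special case of Bayesian inference.** One gradient step on the logistic loss is exactly Bayes-optimal, at all context lengths, for one prior.
- **Reciprocity gives a test that needs no knowledge of the prior.** Martingale checks with inputs supplied by the experimenter can reject an exactly Bayesian model. A failure of reciprocity excludes every prior, and it yields a correction that harms no task.

## 2 Related Work

**Dual Operating Modes of ICL.** Pan et al. (2023) separate task recognition from task learning experimentally. Lin and Lee (2024) derive both modes from one posterior and give a sufficient condition for early ascent. They name non-linear and categorical tasks as a gap in their analysis. We study the converse problem: given the behavior, find the prior. Chen et al. (2021) design arbitrary patterns of ascents for least squares as a function of dimension.

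**Testing Whether ICL Is Bayesian.** Falck et al. (2024) test the martingale property on observations generated by the model itself, mostly in problems without inputs. That property is necessary for Bayesian prediction, and our results do not conflict with it. Related conditions have been examined for tabular models (Nagler and Rügamer, 2025; Ng et al., 2025; Klötergens et al., 2026), which output predictions for a target given the inputs. Kobialka et al. (2026) study the distinction between priors that do and do not separate inputs from label rules. We give conditions that are both necessary and sufficient, without assuming separability.

**Predictive Characterizations.** Three earlier results are closest to ours. Fortini et al. (2000) characterize the predictive rules of exchangeable sequences when whole observations are predicted. Brook (1964) and Besag (1974) determine when conditional distributions come from one joint distribution. Reciprocity is their compatibility condition, applied to one fixed set of inputs. McCullagh (2008) shows that, when inputs are sampled together with labels, the conditional label distributions need not be consistent under deletion of an example. To our knowledge, it was not known that compatibility is the only constraint, or what an inconsistency across lengths costs in prior weight.

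**Explaining ICL via Gradient Descent.** von Oswald et al. (2023) and Mahankali et al. (2024) identify attention layers with gradient steps. Corollary 4.2 and Theorem 4.4 show when such predictors also have an exact Bayesian description.

**Others.** Shmaya and Yariv (2016) prove an "anything goes" theorem for experimental subjects who regard the number of signals as informative. Asilis et al. (2024) obtain optimal learners from priors that depend on the unlabeled sample. Techniques borrowed from other areas are credited where they are used.

## 3 Pretraining Model and Bayesian Predictors

### 3.1 Data Generative Model

Inputs lie in a standard Borel space $\mathcal X$, such as $\mathbb R^d$ or the set of strings, with a reference probability $\nu$. The label set $\mathcal Y$ is finite, with at least two elements, unless stated otherwise. We write $z=(x,y)$.

**Assumption 1 (Pretraining Data).** A task is a distribution $P$ on $\mathcal X\times\mathcal Y$. A pretraining sequence consists of i.i.d. examples from a task drawn from a prior $\Pi$. Its first $n$ examples therefore have law $Q_n=\int P^{\otimes n}\,\Pi(dP)$.

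A *prompt* is a context $S=(z_1,\dots,z_k)$ together with a query $x$. It is *simple* if its $k+1$ inputs are distinct. A *predictor* is a measurable rule assigning to each prompt a distribution $F(\cdot\mid S,x)$ with positive entries. We write $S\oplus z$ for $S$ with $z$ appended.

### 3.2 Bayes-Optimal Predictors

The pretraining log loss is minimized by the conditional law of the next label. If $Q_{k+1}$ has density $m_{k+1}$, this law is

$$F(y\mid S,x)=\frac{m_{k+1}(S\oplus(x,y))}{\sum_{y'}m_{k+1}(S\oplus(x,y'))}.\tag{1}$$

Conditional laws are arbitrary on null events, so we require the prior to cover the prompts in question.

**Definition 3.1.** A predictor is *Bayesian* if there is one prior with the following property. For every $n$, the restriction of $Q_n$ to tuples with distinct inputs has a positive symmetric density $m_n$ with respect to $(\nu\times\mathrm{Unif}(\mathcal Y))^{\otimes n}$, and (1) holds at every simple prompt.

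If $\mathcal X$ is countable and $\nu$ charges every point, no null sets are involved. The definition then says that every labeled tuple with distinct inputs has positive probability and that $F$ is the conditional law.

### 3.3 The Two Laws

Define the influence of the label at $x'$ on the log-odds at $x$ by

$$I_S(x,a,b\,;\,x',a',b')=\log\frac{F(a\mid S\oplus(x',a'),x)}{F(b\mid S\oplus(x',a'),x)}-\log\frac{F(a\mid S\oplus(x',b'),x)}{F(b\mid S\oplus(x',b'),x)} .$$

Both laws are imposed on simple prompts only.

- **Order invariance.** $F(\cdot\mid S,x)$ is unchanged when $S$ is permuted.
- **Reciprocity.** $I_S(x,a,b\,;\,x',a',b')=I_S(x',a',b'\,;\,x,a,b)$ for all $S,x,x'$ and all labels $a,b,a',b'$.

## 4 Which Predictors Are Bayesian?

### 4.1 Classification

**Theorem 4.1 (Two Laws).** *A predictor is Bayesian if and only if it is order invariant and reciprocal.* See Appendix A for the proof.

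For a fixed set of inputs, the two laws produce a joint distribution of the labels. The difficulty is that the distributions for different sets may be unrelated, while all of them must come from one infinite exchangeable sequence. We use tasks that are finite datasets, with weights decreasing rapidly in their size. A convergent series then cancels exactly the effect of larger datasets on shorter prompts.

**Corollary 4.2 (Linear Attention and Gradient Descent).** *Let $\mathcal Y=\{\pm1\}$. Suppose the log-odds of $+1$ are $\eta_k\sum_{i\le k}y_i\,\kappa(x,x_i)$, where $\kappa$ is measurable and each $\eta_k\neq0$. This predictor is Bayesian if and only if $\kappa$ is symmetric.*

*Proof.* It is order invariant, and $I_S(x,+,-\,;\,x',+,-)=2\eta_{|S|+1}\kappa(x,x')$. ∎

The choice $\kappa(x,x')=\langle x,x'\rangle$ gives one gradient step from zero on the logistic loss, with any step size at each length.

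**Remark 4.3 (Martingale Checks).** If all tasks share an input distribution, the Bayes-optimal predictor satisfies

$$F(y\mid S,x)=\sum_{y'}F(y'\mid S,x')\,F(y\mid S\oplus(x',y'),x).$$

Under Assumption 1 it need not. Consider the binary predictor that gives label $1$ probability $3/4$ at even lengths and $1/4$ at odd lengths. It obeys both laws, so it is Bayesian. Yet it violates this identity by $1/2$ for every new input $x'$.

### 4.2 Squared Loss

Lin and Lee pretrain with squared loss, so their predictor reports only a conditional mean. Let $\lambda_0$ be any probability on $[-1,1]$, describing the labels to be tested. Put $\lambda=(\lambda_0+\delta_{3}+\delta_{-3})/3$.

**Theorem 4.4 (One Law for Squared Loss).** *Let $f(S,x)\in[-1,1]$ be a measurable rule on simple prompts with labels in $[-1,1]$. The following are equivalent.*

1. *$f$ is order invariant.*
2. *There is a prior with labels in $[-3,3]$ whose laws $Q_n$ have positive symmetric densities $m_n$ with respect to $(\nu\times\lambda)^{\otimes n}$ on tuples with distinct inputs, and at every such prompt*
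$$f(S,x)=\frac{\int y\,m_{k+1}(S\oplus(x,y))\,\lambda(dy)}{\int m_{k+1}(S\oplus(x,y))\,\lambda(dy)} .$$

See Appendix A.4 for the proof.

After clipping its output, every deterministic order-invariant regression algorithm is therefore a posterior mean. Examples include the Lasso, nearest neighbors, and a neural network trained by full-batch gradient descent from a fixed initialization. Some extra label range is needed in general. If pretraining also used only the tested labels $\pm1$, the mean would determine the distribution and reciprocity would return.

### 4.3 Prescribed Label Rules and Repeated Inputs

We now require each task's label rule $h(y\mid x)$ to lie in a given measurable family $\mathcal H$. Labels may be categorical or real, and the rules are positive, uniformly bounded densities. Fix a finite input pool $\mathcal X_0$ and a horizon $K$. We consider all prompts over $\mathcal X_0$ with $k<K$, including those with repeated inputs.

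Let $\alpha$ be the vector counting how often each input occurs in a prompt, the query included. A *switching predictor* assigns an arbitrary prior $\rho_\alpha$ on $\mathcal H$ to each $\alpha$ and outputs

$$\frac{\int h(y\mid x)\prod_{i\le k}h(y_i\mid x_i)\,\rho_\alpha(dh)}{\int\prod_{i\le k}h(y_i\mid x_i)\,\rho_\alpha(dh)} .$$

**Theorem 4.5 (Retrieval Can Select Any Prior).** *Consider priors with label rules in $\mathcal H$, in either of these settings:*

*(a) $\mathcal X$ is countable, $\mathcal X_0\ne\mathcal X$, and the input distributions have full support.*

*(b) $\mathcal X=\mathbb R^d$ with $d\ge2$, the input distributions are $\mathcal N(\mu,\sigma^2I)$ for a fixed $\sigma>0$, and $\mathcal X_0$ lies outside a Lebesgue-null set of configurations.*

*Every Bayes-optimal predictor is a switching predictor, and every switching predictor is a pointwise limit of Bayes-optimal predictors.* See Appendix B for the proof.

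In (b), the Bayes-optimal predictor means the one computed from the Gaussian densities. Take noisy linear rules and $\rho_\alpha=\mathcal N(w_\alpha,\sigma_w^2I)$. The approximating priors are then Gaussian mixtures of the kind used by Lin and Lee, with a fixed input mean in each component and without their restrictions on centers and weights. Component re-weighting can thus implement ridge regression centered at any function of the unordered inputs.

## 5 The Price of Task Retrieval

The priors of Section 4 can make long test prompts very unlikely. We now require the test task itself to have substantial prior weight.

### 5.1 Matching Upper and Lower Bounds

**Assumption 2 (In-Context Task).** The test task is $P^*(dx,y)=\nu(dx)\,p^*(y\mid x)$, where $\nu$ has no atoms and $p^*\ge\gamma>0$.

If $\Pi(\{P^*\})>0$, the Bayes-optimal predictor $F^\Pi$ is determined almost surely on prompts from $P^*$. We say that $\Pi$ *$\varepsilon$-imitates $F$ at length $k$* if

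$$\mathbb E\,\mathrm{TV}\big(F^\Pi(\cdot\mid S,x),\,F(\cdot\mid S,x)\big)\le\varepsilon ,$$

where the $k$ examples and the query are drawn from $P^*$. For $0<\varepsilon\le1/8$, define

$$L(n,\varepsilon)=\max\{L\in[1,n]:\ L\,e^{L^2/n}\le1/\varepsilon\}.$$

Then $L(n,\varepsilon)\le1/\varepsilon$, and up to absolute constants

$$L(n,\varepsilon)\asymp\begin{cases}1/\varepsilon,&\varepsilon\ge n^{-1/2},\\ \sqrt{n\log\big(e/(\varepsilon\sqrt n)\big)},&e^{-n}\le\varepsilon\le n^{-1/2},\\ n,&\varepsilon\le e^{-n}.\end{cases}$$

**Theorem 5.1 (Price of Imitation).** *Let $\mathcal K\subseteq\{0,\dots,K-1\}$ be nonempty and let $0<\varepsilon\le1/8$. Suppose Assumption 2 holds.*

*(a) Let $F\ge\gamma$ obey the two laws. Some prior on finitely many tasks $\varepsilon$-imitates $F$ at every $k\in\mathcal K$, $\varepsilon$-imitates $p^*$ at every other $k<K$, and satisfies*

$$\log\frac1{\Pi(\{P^*\})}\le64\log(1/\gamma)\sum_{k\in\mathcal K}L(k+1,\varepsilon).$$

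*(b) Let $P^*$ have uniform binary labels. There is an $F\ge1/4$ obeying the two laws such that every prior that charges $P^*$ and $\varepsilon$-imitates $F$ at all $k\in\mathcal K$ satisfies*

$$\log\frac1{\Pi(\{P^*\})}\ge2^{-18}\sum_{k\in\mathcal K}L(k+1,\varepsilon).$$

See Appendices C and D for the proofs.

At fixed accuracy, the worst-case price is proportional to the *number* of tested lengths. An experiment at $k=1,2,4,\dots,2^J$ costs $O(J)$. Imitation at all lengths below $K$ costs $\Theta(K)$ at fixed accuracy, and $\Theta(K^2)$ as $\varepsilon\to0$.

The upper bound has two steps. First, competing tasks hide secret shares in the fine digits of their inputs. A set of examples either has inputs that look generic or reveals a constraint that genuine test inputs almost never satisfy. This approximately realizes any likelihood ratio that decreases as examples are added. Second, we fold the logarithm of the desired likelihood ratio into a short interval. Folding preserves almost all log-odds and lets the ratios at different lengths be stacked in decreasing order.

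### 5.2 Early Ascent and Bounded Efficacy

A predictor that uses a fixed label rule at each length obeys both laws. Theorem 5.1(a) therefore gives the following.

**Corollary 5.2 (Arbitrary Risk Curves).** *In the setting of Theorem 5.1, choose a label rule $h_k\ge\gamma$ for each $k\in\mathcal K$. Some prior with $\Pi(\{P^*\})\ge\gamma^{64|\mathcal K|/\varepsilon}$ $\varepsilon$-imitates $h_k$ at each $k\in\mathcal K$, and $p^*$ at each other $k<K$.*

In the other direction, the classical chain-rule bound (Barron, 1987; see Appendix D.1) states that

$$\sum_{k\ge0}\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid x_{k+1})\,\big\|\,F^\Pi(\cdot\mid z_{1:k},x_{k+1})\big)\le\log\frac1\pi,\qquad\pi=\Pi(\{P^*\}).\tag{2}$$

So the predictor can be a fixed distance from $p^*$ at only $O(\log(1/\pi))$ lengths. Corollary 5.2 shows that, at fixed accuracy and up to a constant factor, this count is the only restriction on when a wrong skill is retrieved.

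Choosing incorrect rules on an early block of lengths gives early ascent. Choosing a random-label task as $P^*$, and the correct rule on an early block, gives bounded efficacy. Repeated ascents, or random labels that stop helping and later help again, are equally consistent with Bayesian inference.

**Remark 5.3 (Noiseless In-Context Labels).** If $p^*$ has zeros, let $P'$ replace the label by a uniform one with probability $1/(2K)$. Then $(P^*)^{\otimes n}\le2(P')^{\otimes n}$ for $n\le K$. Apply Theorem 5.1(a) to $P'$, with $\min\{\gamma,1/(2K|\mathcal Y|)\}$ in place of $\gamma$. The noisy task $P'$ receives the stated weight, and the error in imitating $F$ on clean prompts is at most $2\varepsilon$.

## 6 Violations of Reciprocity

A trained model will not satisfy an identity exactly. Order invariance can be enforced by the architecture or by averaging over permutations, so we consider violations of the second law. Let $R_k(F;P)$ be the expected log loss of $F$ on task $P$ at length $k$, counting only simple prompts.

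**Proposition 6.1 (Improvement on All Tasks).** *For every order-invariant $F$ there are a Bayesian $G$ and functions $\delta_n\ge0$ such that, for every task $P$ and every $k$,*

$$R_k(F;P)=R_k(G;P)+\frac{\mathbb E_P\,\delta_{k+1}(x_1,\dots,x_{k+1})}{k+1}.$$

*At distinct inputs, $\delta_n$ vanishes exactly when $F$ is reciprocal on all prompts formed from those $n$ inputs.* See Appendix E.1 for the proof.

The next result turns measured violations into a distance from a Bayesian predictor. Draw $z_{1:n}$ from $P^*$, and draw a second, conditionally independent label $y_i'$ for each input. For a function $u$ of the examples, let $\Delta_iu$ be its change when $y_i$ is replaced by $y_i'$. Put $f_i=\log F(y_i\mid z_{-i},x_i)$. Then $\Delta_1\Delta_2(f_1-f_2)$ is the difference between the two sides of a random instance of reciprocity.

**Proposition 6.2 (Stability).** *Let Assumption 2 hold, and let $F\ge\gamma$ be order invariant. There is a Bayesian $G$ such that, with $g_i=\log G(y_i\mid z_{-i},x_i)$, for every $n\ge2$,*

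$$\mathbb E\big(\Delta_n(f_n-g_n)\big)^2\le\frac{n-1}8\;\mathbb E\big(\Delta_1\Delta_2(f_1-f_2)\big)^2 .$$

See Appendix E.2 for the proof. The left side is the mean squared error in the log-odds at the query.

## 7 Conclusion

With task-dependent inputs, the hypothesis that ICL is Bayesian for some prior amounts to order invariance and reciprocity. Requiring the test task to have weight $\pi$ limits the number of lengths at which behavior is arbitrary to order $\log(1/\pi)$, but leaves their locations free. A prediction of a particular risk curve therefore tests assumptions about the prior as well as Bayes' rule.

Our results have three limitations. (i) The exact characterizations concern distinct inputs; repeated inputs are treated only on finite pools and up to limits. (ii) The priors are constructed for the proofs. The competing tasks in Theorem 5.1 have deterministic labels and very finely structured inputs, and we do not claim that a practical network would learn them. (iii) We do not determine the price of imitation when all tasks must be uniformly smooth or noisy.

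## Appendix A: Proofs of the Exact Characterizations

### A.1 From the Two Laws to Potentials

The first lemma is the classical argument of Brook (1964) and Besag (1974).

**Lemma A.1.** *$F$ obeys the two laws if and only if there are symmetric measurable functions $\varphi_n$ on tuples with distinct inputs such that $F(y\mid S,x)\propto\exp\varphi_{k+1}(S\oplus(x,y))$ as a function of $y$.*

*Proof.* Given such functions, order invariance is clear. Both sides of reciprocity equal the same mixed second difference of $\varphi_n$.

Conversely, fix a label $0$ and distinct inputs $x_{1:n}$. By order invariance,

$$\omega_i(y_{1:n})=\log F(y_i\mid z_{-i},x_i)-\log F(0\mid z_{-i},x_i)$$

is well defined. Start from the all-zero labeling and change the labels to $y_1,\dots,y_n$ one at a time, in some order. After changing label $i$, record $\omega_i$ of the current labeling. Let $\varphi_n$ be the sum of the recorded values.

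Reciprocity with $b=b'=0$ says that exchanging two consecutive steps does not change this sum. Hence the sum is independent of the order, and $\varphi_n$ is symmetric. Changing label $n$ last shows that $\varphi_n-\omega_n$ does not depend on $y_n$, as required. ∎

### A.2 From Densities to One Prior

Let $\mu$ be a probability on $\mathcal X\times\mathcal Y$; here $\mathcal Y$ may be a real interval. The next lemma uses sampling from finite urns, as in Diaconis and Freedman (1980). It is analogous to the realizability of correlation functions at low density (Ambartzumian and Sukiasian, 1991; Kuna et al., 2007).

**Lemma A.2 (Realization).** *Let $m_n\ge0$, $n\ge1$, be finite symmetric measurable functions that vanish when two inputs coincide. Suppose $\int m_1\,d\mu=1$ and*

$$m_{n+1}(S\oplus z)\le\frac{m_n(S)}{8(n+1)}\quad\text{for all }n\ge1,\ S,\ z.\tag{3}$$

*Then there is a prior such that, for every $n$, $Q_n$ has density $m_n$ with respect to $\mu^{\otimes n}$ on tuples with distinct inputs.*

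*Proof.* Define a positive linear operator on sequences of functions by

$$(Tu)_n(S)=\sum_{j\ge1}\frac{(n+j)^j}{j!}\int u_{n+j}(S\oplus z'_{1:j})\,\mu^{\otimes j}(dz').$$

For $N=n+j$, the geometric mean of $n+1,\dots,N$ is at least $(N!)^{1/N}\ge N/e$. Thus $N!/n!\ge(N/e)^j$. Iterating (3) gives

$$(Tm)_n\le m_n\sum_{j\ge1}\frac{(e/8)^j}{j!}=(e^{e/8}-1)\,m_n\le\tfrac12m_n .$$

Consequently $T^rm\le2^{-r}m$, and the series

$$w=\sum_{r\ge0}(-T)^rm=\sum_{r\ge0}T^{2r}(m-Tm)$$

converges absolutely. Its entries are symmetric and nonnegative, they vanish when two inputs coincide, and $w+Tw=m$.

Draw an integer $N\ge1$ and a tuple $z_{1:N}$ from the measure whose $N$th part is $(N^N/N!)\,w_N\,\mu^{\otimes N}$. Its total mass is $\int(w_1+(Tw)_1)\,d\mu=1$. Let the task be uniform on $z_1,\dots,z_N$.

Now take $n$ samples from this task. Their inputs are distinct exactly when their indices are, which has probability $N!/((N-n)!\,N^n)$ for $N\ge n$. By symmetry, the density of the samples on this event is

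$$\sum_{N\ge n}\frac{N^{N-n}}{(N-n)!}\int w_N(S\oplus z')\,\mu^{\otimes(N-n)}(dz')=w_n(S)+(Tw)_n(S)=m_n(S).\qquad∎$$

### A.3 Proof of Theorem 4.1

If $F$ is Bayesian, apply Lemma A.1 with $\varphi_n=\log m_n$.

Conversely, take $\varphi_n$ from Lemma A.1. Subtract its maximum over the labelings of each input tuple, so that $\varphi_n\le0$. Let $\mu=\nu\times\mathrm{Unif}(\mathcal Y)$, and let $m_1\propto e^{\varphi_1}$ have integral one. At distinct inputs, define recursively

$$m_{n+1}(z_{1:n+1})=\frac{e^{\varphi_{n+1}(z_{1:n+1})}}{8(n+1)}\ \min_{i\le n+1,\ y'\in\mathcal Y^n}m_n(x_{-i},y'),$$

where $(x_{-i},y')$ denotes the inputs other than $x_i$ with labels $y'$.

The minimum is a positive symmetric function of the inputs alone. Hence the $m_n$ are positive and symmetric, and they satisfy (1). They satisfy (3) because $\varphi_{n+1}\le0$. Lemma A.2 supplies the prior. ∎

### A.4 Proof of Theorem 4.4

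Statement 2 implies statement 1 by the symmetry of the densities.

For the converse, let $\bar y=\int y\,d\lambda_0$ and put

$$t(S,x)=\frac{3f(S,x)-\bar y}6\in\left[-\tfrac23,\tfrac23\right].$$

Call the labels $\pm3$ *outer*. If a tuple with distinct inputs has exactly one outer example $(x,\pm3)$, and its other examples form $S$, set $g_n=1\pm t(S,x)$. Set $g_n=1$ on all other tuples with distinct inputs. Order invariance makes $g_n$ symmetric, and $1/3\le g_n\le5/3$.

For a simple prompt with no outer label,

$$\int g_{k+1}(S\oplus(x,y))\,\lambda(dy)=1,\qquad\int y\,g_{k+1}(S\oplus(x,y))\,\lambda(dy)=\frac{\bar y+6t(S,x)}3=f(S,x).$$

The functions $m_n=g_n/(40^{n-1}n!)$ satisfy (3), and $m_1$ has integral one. Apply Lemma A.2 with $\mu=\nu\times\lambda$. ∎

## Appendix B: Proof of Theorem 4.5

For any prior, the posterior of the label rule given only the inputs depends on those inputs through $\alpha$. Calling it $\rho_\alpha$ proves the first assertion.

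For the second, we construct distinct vectors $v_\alpha$ and, for each $t>0$, input densities $p_{\alpha,t}$ with the following property. For inputs $x_{1:n}$ with count vector $\beta$,

$$\sum_{i\le n}\log p_{\alpha,t}(x_i)=2t\langle v_\alpha,v_\beta\rangle+c_t(\beta)+o(1)\qquad(t\to\infty),\tag{4}$$

where $c_t(\beta)$ does not depend on $\alpha$. There are finitely many count vectors.

**Setting (a).** Take $v_\alpha=\alpha$ and $p_{\alpha,t}(x)=\eta_te^{2t\alpha(x)}$ on $\mathcal X_0$. Choose $\eta_t>0$ so small that these masses sum to less than one for every $\alpha$. Spread the remainder over all of $\mathcal X\setminus\mathcal X_0$. Then (4) holds exactly.

**Setting (b).** Let $x^-$ denote the first $d-1$ coordinates of $x$. Put

$$s_\alpha=\sum_x\alpha(x)x^-,\qquad n_\alpha=\sum_x\alpha(x),\qquad v_\alpha=(s_\alpha,n_\alpha).$$

These vectors are distinct unless the pool lies in one of finitely many proper linear subspaces. Give $p_{\alpha,t}$ the mean $\mu_\alpha=(2\sigma^2t\,s_\alpha,\ u_\alpha)$, where $u_\alpha>0$ is determined by

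$$\|\mu_\alpha\|^2=R_t^2-4\sigma^2t\,n_\alpha .$$

For fixed $t$, we have $u_\alpha-R_t\to0$ as $R_t\to\infty$. Choose $R_t$ so that $|u_\alpha-R_t|\le1/t$ for all $\alpha$. Up to a term independent of $\alpha$, the Gaussian log-likelihood is $\sigma^{-2}\big(\langle\mu_\alpha,\sum_ix_i\rangle-n\|\mu_\alpha\|^2/2\big)$. Substitution gives (4).

**The prior.** Use one task group for each $\alpha$. It has weight proportional to $e^{-t\|v_\alpha\|^2}$, input density $p_{\alpha,t}$, and a label rule drawn from $\rho_\alpha$. By (4), on a prompt with counts $\beta$ its posterior weight is proportional to

$$e^{-t\|v_\alpha-v_\beta\|^2+o(1)}\int\prod_{i\le k}h(y_i\mid x_i)\,\rho_\alpha(dh).$$

The integral is positive, finite and independent of $t$. So the weight of group $\beta$ tends to one, and the prediction tends to that of the switching predictor. ∎

## Appendix C: Upper Bound on the Price

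Write $P^*_n=(P^*)^{\otimes n}$. If $Q_n$ has density $r_n$ with respect to $P_n^*$, then

$$F^\Pi(y\mid S,x)\propto p^*(y\mid x)\,r_{k+1}(S\oplus(x,y)).\tag{5}$$

### C.1 Realizing a Decreasing Likelihood Ratio

The next construction uses additive secret sharing for general access structures (Ito et al., 1987; Benaloh and Leichter, 1988).

**Lemma C.1.** *Let Assumption 2 hold. Let $s_1,\dots,s_K$ be symmetric measurable functions with values in $[0,1]$ and $s_{n+1}(S\oplus z)\le s_n(S)$. There is a sequence of finitely supported priors for which $Q_n\ll P_n^*$ and $dQ_n/dP^*_n\to s_n$ in $P_n^*$-probability, for each $n\le K$.*

*Proof.* **Step 1: Types.** An atomless standard probability space is isomorphic, modulo null sets, to $[0,1)$ with Lebesgue measure. Make this identification, and divide $[0,1)$ into $2^j$ equal cells. The *type* of an example is its cell together with its label.

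Let $\bar p(y\mid x)$ be the average of $p^*(y\mid\cdot)$ over the cell of $x$, and let $\bar P$ be the task $\nu(dx)\bar p(y\mid x)$. Let $\bar s_n$ be the conditional expectation of $s_n$ under $P^*_n$ given the $n$ types. The $\bar s_n$ are symmetric, and they still decrease when a type is appended, because the examples are independent. By martingale convergence, $\bar s_n\to s_n$ and $\bar p/p^*\to1$ in probability as $j\to\infty$.

**Step 2: Tags.** Take integers $N\ge K$ and $R\ge2$. Let $\mathcal T$ be the family of nonempty subsets of $[N]$ of size at most $K$. Divide every cell into equal intervals indexed by the *tags* in $[N]\times\mathbb Z_R^{\mathcal T}$.

Each input $x$ now has a *slot* $i(x)\in[N]$ and *shares* $\xi_T(x)\in\mathbb Z_R$ for $T\in\mathcal T$. Under $\bar P$, the tag is uniform and independent of the type.

**Step 3: A random task.** Draw $U$ uniformly from $(0,1)$. Independently draw i.i.d. types $\theta_1,\dots,\theta_N$ from the type distribution of $P^*$, which is also that of $\bar P$. Call $T\in\mathcal T$ *forbidden* if $\bar s_{|T|}(\theta_T)<U$.

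Independently for each $T$, draw $(\xi_{i,T})_{i\in[N]}$ uniformly from $\mathbb Z_R^N$. If $T$ is forbidden, condition this draw on

$$\sum_{i\in T}\xi_{i,T}=0 .$$

The task generates an example as follows. It picks $i\in[N]$ uniformly and outputs the label of $\theta_i$. The input is uniform on the interval, within the cell of $\theta_i$, whose tag is $(i,(\xi_{i,T})_T)$. Only finitely many tasks arise, and each is absolutely continuous with respect to $P^*$.

**Step 4: The density on generic inputs.** Call $x_{1:n}$ *generic* if its slots are distinct and, for each nonempty $J\subseteq[n]$,

$$\sum_{l\in J}\xi_{T_J}(x_l)\ne0,\qquad T_J=\{i(x_l):l\in J\}.$$

Under $\nu^{\otimes n}$, this fails with probability at most $n^2/N+2^n/R$.

Consider $n\le K$ pretraining examples. Their slots are independent and uniform. Given that the slots are distinct and form a set $I$, the types are i.i.d., as under $\bar P$. There are two cases.

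- If $I$ is forbidden, the inputs cannot be generic.
- If $I$ is not forbidden, no subset of $I$ is forbidden, by monotonicity. Every forbidden set then contains an unobserved slot, so all observed shares are independent and uniform.

Given the observed types, the second case has probability $\bar s_n(\theta_I)$. Therefore $dQ_n/d\bar P^{\otimes n}=\bar s_n$ on generic inputs. Equivalently, on generic inputs,

$$\frac{dQ_n}{dP_n^*}=\bar s_n\prod_{l\le n}\frac{\bar p(y_l\mid x_l)}{p^*(y_l\mid x_l)} .$$

Letting $j,N,R\to\infty$ proves the lemma. ∎

### C.2 Folding the Potential

The random offset below is a version of the shifting technique of Hochbaum and Maass (1985).

**Lemma C.2.** *Let Assumption 2 hold, and let $F\ge\gamma$ obey the two laws. Put $B=2\log(1/\gamma)$, $L=L(n,\varepsilon)$ and $H_n=8BL$. There is a symmetric measurable $\chi_n$ with $|\chi_n|\le2H_n$ such that*

$$F(y\mid S,x)\propto p^*(y\mid x)\exp\chi_n(S\oplus(x,y))$$

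*holds with probability at least $1-\varepsilon/2$ over test prompts with $n-1$ examples.*

*Proof.* Take $\varphi_n$ from Lemma A.1. Let $\psi$ be $\varphi_n-\sum_i\log p^*(y_i\mid x_i)$ minus its conditional mean under $P_n^*$ given the inputs. Then $\psi$ is symmetric and $F\propto p^*e^\psi$. Changing one label changes $\psi$ by at most $B$. Hence $|\psi|\le nB$, and the bounded differences inequality (McDiarmid, 1989), applied conditionally on the inputs, gives

$$P_n^*(|\psi|\ge t)\le2\exp\big(-2t^2/(nB^2)\big).$$

Write $H=H_n$. For $u\in[H,2H]$, define

$$\Gamma_u(t)=\begin{cases}t,&|t|<u,\\ \operatorname{sign}(t)\,\big((|t|-u)\bmod H\big),&|t|\ge u.\end{cases}$$

Then $|\Gamma_u|\le2H$. Moreover, $\Gamma_u(t)-t$ is constant between consecutive *cuts* $\pm(u+jH)$, $j\ge0$.

Choose $u$ uniformly. A fixed $t$ lies within distance $B$ of a cut with probability at most $2B/H$, and with probability zero if $|t|<H-B$. So for some $u$,

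$$P_n^*(\psi\text{ is within }B\text{ of a cut})\le\frac{2B}H\,P_n^*(|\psi|\ge H-B)\le\frac{e^{-L^2/n}}{2L}.$$

If $L<n$, then $Le^{L^2/n}=1/\varepsilon$ and the last expression equals $\varepsilon/2$. If $L=n$, the probability is zero because $|\psi|\le nB<H-B$.

Set $\chi_n=\Gamma_u(\psi)$, and set $\chi_n=0$ on the null set of repeated inputs. Outside the event above, the values of $\psi$ for all choices of the last label lie between the same two cuts. Then $\chi_n-\psi$ does not depend on that label, which gives the claimed proportionality. ∎

### C.3 Proof of Theorem 5.1(a)

Let $\mathcal N=\{k+1:k\in\mathcal K\}$ and $A_n=4\sum_{j\in\mathcal N,\,j\le n}H_j$. For $1\le n\le K$, define

$$s_n=\begin{cases}\exp(\chi_n+2H_n-A_n),&n\in\mathcal N,\\ \exp(-A_n),&n\notin\mathcal N.\end{cases}$$

Then $e^{-A_n}\le s_n\le e^{-A_{n-1}}$. So the $s_n$ decrease when an example is appended, and they lie in $[\pi,1]$, where

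$$\log(1/\pi)=A_K=64\log(1/\gamma)\sum_{n\in\mathcal N}L(n,\varepsilon).$$

Apply Lemma C.1 to $(s_n-\pi)/(1-\pi)$. For each resulting prior $\Pi'$, put $\Pi=\pi\delta_{P^*}+(1-\pi)\Pi'$. The likelihood ratios $r_n$ of these priors converge to $s_n$ in probability. Since $p^*\ge\gamma$, this convergence also holds with the last label fixed at any value.

Since $s_n\ge\pi$, equation (5) shows that $F^\Pi$ converges in expected total variation to the predictor proportional to $p^*s_n$. For $n\notin\mathcal N$, that predictor is $p^*$. For $n\in\mathcal N$, it equals $F$ with probability at least $1-\varepsilon/2$, by Lemma C.2. A prior far enough along the sequence has all the required properties. ∎

## Appendix D: Lower Bound on the Price

### D.1 The Likelihood Ratio Budget

Let $\Pi(\{P^*\})=e^{-\Lambda}$. Let $r_n$ be a symmetric density of the part of $Q_n$ that is absolutely continuous with respect to $P_n^*$, with $r_0=1$. Expectations below are under $P^*$.

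Because $p^*>0$, the singular part of $Q_n$ lives on a $\nu^{\otimes n}$-null set of inputs. Hence (5) still holds almost surely. Also $r_n\ge e^{-\Lambda}$ and $\mathbb Er_n\le1$, so $\log r_n$ is integrable.

For $m<n$, the marginal of $r_nP_n^*$ on the first $m$ examples is absolutely continuous and dominated by $Q_m$. It is therefore dominated by $r_mP_m^*$, which gives

$$\mathbb E[r_n/r_m]\le1 .\tag{6}$$

Let $\bar r_n$ be the average of $r_n$ over the last label under $p^*$. By (5), (6) and Jensen's inequality,

$$\mathbb E\log\frac{r_{n-1}}{r_n}=\mathbb E\log\frac{r_{n-1}}{\bar r_n}+\mathbb E\log\frac{\bar r_n}{r_n}\ge\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid x_n)\,\|\,F^\Pi(\cdot\mid z_{1:n-1},x_n)\big).\tag{7}$$

Summing over $n$ proves (2).

### D.2 Proof of Theorem 5.1(b)

Let $\mathcal Y=\{0,1\}$ and $p^*=1/2$. List $\{k+1:k\in\mathcal K\}$ as $n_1<\dots<n_J$, and put $n_0=0$. At length $n_j-1$, let $F(1\mid\cdot)$ be $1/4$ for odd $j$ and $3/4$ for even $j$. At other lengths let it be $1/2$. This predictor obeys both laws.

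Suppose $\Pi$ $\varepsilon$-imitates $F$ on $\mathcal K$, and put $D_j=\log(r_{n_{j-1}}/r_{n_j})$. Since $\sum_j\mathbb ED_j\le\Lambda$, it suffices to prove

$$\mathbb ED_j\ge2^{-18}L(n_j,\varepsilon).\tag{8}$$

Fix $j$. Write $n=n_j$, $m=n_{j-1}$, $D=D_j$ and $L=L(n,\varepsilon)$. By (6), $\mathbb Ee^{-D}\le1$.

**Step 1: Small $L$.** By (7) and Pinsker's inequality, $\mathbb ED\ge2(1/4-\varepsilon)^2\ge1/32$. This proves (8) when $L<2^{13}$. From now on assume $L\ge2^{13}$, and put $\ell=\lfloor L/256\rfloor$. Then $32\le\ell\le n/256$.

**Step 2: $D$ increases along most edges.** After exchanging the two labels if necessary, the target probability of label $1$ is $1/4$ at length $n-1$. If $m\ge1$, it is $3/4$ at length $m-1$.

For fixed inputs, regard $D$ as a function on $\{0,1\}^n$. Consider an edge that changes $y_i$ from $0$ to $1$. By symmetry and (5), $\log r_n$ changes by the log-odds of $F^\Pi$ at $x_i$, given the other $n-1$ examples. If $i\le m$, then $\log r_m$ changes by the log-odds given the other examples among the first $m$. If $i>m$, it does not change.

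Call the edge *good* if each of these one or two predictions is within $1/8$ of its target. Along a good edge, $D$ increases by at least $\log(5/3)>1/2$. By Markov's inequality, with random inputs, a uniformly random edge is bad with probability at most $16\varepsilon$.

**Step 3: A random chain.** Independently of the inputs, start at the all-zero labeling and change the labels to $1$ in a uniformly random order. Let $D^{(v)}$ be the value of $D$ after $v$ changes. Let $\beta_v$ be the probability that the edge from level $v$ to level $v+1$ is bad. Each vertex and edge of the chain is uniform within its level, so

$$\sum_v2^{-(n-1)}\binom{n-1}v\beta_v\le16\varepsilon .$$

Let $V\sim\mathrm{Bin}(n,1/2)$ be independent of everything else. Then $D^{(V)}$ has the law of $D$.

For $v\ge n/2-\ell$, the ratio $\binom n{v+1}/\binom nv$ is at most $(n/2+\ell)/(n/2-\ell)\le1+8\ell/n$. Hence, for $v\ge n/2$ and $1\le t\le\ell$,

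$$\binom nv\le e^{8\ell^2/n}\binom n{v-\ell},\qquad\binom nv\le e^{8\ell^2/n}\binom n{v-t+1}\le4e^{8\ell^2/n}\binom{n-1}{v-t}.\tag{9}$$

The last step uses $v-t+1\ge n/4$.

The second bound in (9) and a union bound over $t$ give

$$\Pr\big(V\ge n/2,\text{ and some edge between levels }V-\ell\text{ and }V\text{ is bad}\big)\le32\,\varepsilon\ell\,e^{8\ell^2/n}\le\frac{\varepsilon Le^{L^2/n}}8\le\frac18 .$$

The first bound in (9) and $\mathbb Ee^{-D}\le1$ give

$$\Pr\big(V\ge n/2,\ D^{(V-\ell)}\le-\ell/4\big)\le e^{8\ell^2/n}\Pr(D\le-\ell/4)\le e^{\ell/32-\ell/4}\le\frac18 .$$

**Step 4: Summary.** We have $\Pr(V\ge n/2)\ge1/2$. So with probability at least $1/4$, the chain is above $-\ell/4$ at level $V-\ell$ and then crosses $\ell$ good edges. In that case $D^{(V)}\ge\ell/4$.

The negative part of $D$ has mean at most $\mathbb Ee^{-D}\le1$. Therefore

$$\mathbb ED\ge\frac\ell{16}-1\ge\frac\ell{32}\ge2^{-14}L ,$$

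which proves (8). ∎

## Appendix E: Proofs for Violations of Reciprocity

### E.1 Proof of Proposition 6.1

We choose a most nearly compatible joint distribution, in the spirit of Arnold and Gokhale (1998). The conclusion parallels the domination of incoherent forecasts by coherent ones (Predd et al., 2009).

Fix distinct inputs $x_{1:n}$. For a distribution $q$ on $\mathcal Y^n$, define

$$\Phi(q)=\sum_yq(y)\sum_{i\le n}\log\frac{q(y_i\mid y_{-i})}{F(y_i\mid z_{-i},x_i)} .$$

This is a sum of conditional relative entropies, so it is nonnegative. It is continuous on the simplex. Let $q$ be a minimizer, and put $\delta_n(x_{1:n})=\Phi(q)$.

Every minimizer has full support. Otherwise, some labeling of mass zero differs in one coordinate from a labeling of positive mass. Mixing in the former with weight $t$ changes $\Phi$ by $c\,t\log t+O(t)$ for some $c\ge1$. This is negative for small $t$, a contradiction.

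At an interior minimizer, all partial derivatives of $\Phi$ are equal. The derivative in $q(y)$ is the inner sum defining $\Phi$. Averaging it under $q$ identifies the common value:

$$\sum_{i\le n}\log\frac{q(y_i\mid y_{-i})}{F(y_i\mid z_{-i},x_i)}=\delta_n(x_{1:n})\qquad\text{for every }y\in\mathcal Y^n.\tag{10}$$

By (10), for any $q'$,

$$\Phi(q')-\Phi(q)=\sum_i\mathbb E_{q'}\,\mathrm{KL}\big(q'(\cdot\mid y_{-i})\,\|\,q(\cdot\mid y_{-i})\big).$$

A positive distribution is determined by its full conditionals, so the minimizer is unique. It therefore respects permutations of the examples. It also depends continuously on the finitely many relevant values of $F$, and hence measurably on the inputs.

Let $G$ predict with the conditionals of $q$. It is Bayesian by Lemma A.1 and Theorem 4.1. Put $\delta_n=0$ at repeated inputs. Equation (10) says that the total leave-one-out loss of $F$ exceeds that of $G$ by $\delta_n$. Under any task, the $n$ leave-one-out losses have the same expectation, which gives the risk identity.

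Finally, $\delta_n=0$ exactly when the predictions of $F$ are the conditionals of a positive joint distribution. The proof of Lemma A.1 shows that this is equivalent to reciprocity at those inputs. ∎

### E.2 Proof of Proposition 6.2

Condition on the inputs, so that the labels are independent. Every function $u$ of the labels has an orthogonal Hoeffding decomposition $u=\sum_{T\subseteq[n]}u_T$ (Efron and Stein, 1981). Here $u_T$ depends only on $y_T$ and has mean zero in each of those coordinates. It follows that, for $i\ne j$,

$$\mathbb E(\Delta_iu)^2=2\sum_{T\ni i}\|u_T\|^2,\qquad\mathbb E(\Delta_i\Delta_ju)^2=4\sum_{T\ni i,j}\|u_T\|^2 .$$

Define

$$\varphi_n=\sum_{T\neq\emptyset}\frac1{|T|}\sum_{i\in T}f_{i,T}.$$

These functions are symmetric and measurable. By Lemma A.1 and Theorem 4.1, they define a Bayesian $G$ with $\Delta_ig_i=\Delta_i\varphi_n$. Expressing squared deviations from an average through pairwise differences gives

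$$\sum_i\mathbb E\big(\Delta_i(f_i-g_i)\big)^2=\sum_{|T|\ge2}\frac2{|T|}\sum_{\substack{i<j\\ i,j\in T}}\|f_{i,T}-f_{j,T}\|^2\le\frac14\sum_{i<j}\mathbb E\big(\Delta_i\Delta_j(f_i-f_j)\big)^2 .$$

Now average over the inputs. By exchangeability, the left side has $n$ equal terms and the right side has $\binom n2$ equal terms. Dividing by $n$ completes the proof. ∎
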